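# Limits of Edge-Connectivity Augmentation with Monotone Requirements and Few Unit Areas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected multigraph on $n$ vertices and a monotone (nonincreasing) set-function $r$, we wish to add as few edges as possible so that at least $r(X)$ edges leave each nonempty proper vertex subset $X$. Ishii solved this problem in oracle-polynomial time when $r$ never takes the value 1. We study how far this restriction can be relaxed, in terms of the number $k$ of maximal sets $X$ with $r(X)=1$.

Let $\gamma=3/2^{2/3}=1.889\ldots$. We prove that there is no $n^{O(c^k)}$-time algorithm with $c<\gamma$, and no polynomial time algorithm for $k\le 1.09\log_2\log_2 n$, unless 3SAT with $N$ clauses can be solved in $2^{O(N^\theta)}$ time for some $\theta<1$. The same implication holds for randomized algorithms, and for these the base $\gamma$ is best possible: we solve the problem in randomized $n^{O(k^2\gamma^k)}$ time, up to a polynomial factor. We also solve it in deterministic oracle-polynomial time for $k\le(1-\varepsilon)\log_2\log_2 n$, for every fixed $\varepsilon>0$.

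*Key words:* connectivity augmentation problem, monotone requirement, node-to-area connectivity, double-exponential lower bound, fixed-parameter algorithm

## 1 Introduction

A network often has to connect each of its nodes to several services, each offered at a set of locations called an *area*. The *node-to-area edge-connectivity augmentation problem* (NAECAP) models this situation. Each area $W$ has a requirement $r'(W)$, and we seek the fewest new edges that give every vertex outside $W$ at least $r'(W)$ edge-disjoint paths to $W$. Equivalently, every vertex set $X\neq\emptyset$ must have degree at least $r(X)=\max\{r'(W)\mid W\cap X=\emptyset\}$, where an empty maximum is 0. This function does not increase as $X$ grows. In the *edge-connectivity augmentation problem with monotone requirements* (MECAP), an arbitrary function with this property is given by an oracle.

We first recall what is known. Watanabe and Nakamura [26] solved the augmentation problem for uniform edge-connectivity, and Frank [13] solved it for local edge-connectivity. NAECAP, in contrast, is NP-hard when all requirements equal 1, as shown by Miwa and Ito [20]. Ishii and Hagiwara [17] gave a polynomial time algorithm for the case where all requirements are at least 2, and Ishii [16] extended it to MECAP with a function that never takes the value 1. Shorter proofs and generalizations are due to Grappe and Szigeti [15] and Bernáth and Király [4]. Nutov's approximation algorithm [24] applies without the restriction.

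These results do not say how much of the value 1 an exact algorithm can tolerate. We measure this by the number $k$ of maximal sets $X$ with $r(X)=1$, whose complements we call *unit areas*. In NAECAP, $k$ is at most the number of areas with requirement 1. Ishii's theorem is the case $k=0$. We know of no earlier exact polynomial time algorithm that allows even one unit area together with arbitrary higher requirements.

To state our lower bounds, let $\theta^*$ be the infimum of all $\theta>0$ such that 3SAT with $N$ clauses can be solved in $2^{O(N^\theta)}$ time. Clearly $\theta^*\le1$, and the satisfiability hypothesis of Stearns and Hunt [25] asserts that $\theta^*=1$. We avoid the stronger Exponential Time Hypothesis, since subexponential algorithms have recently been announced [27]. Saving a factor $N^{o(1)}$ in the exponent does not affect $\theta^*$. Throughout, logarithms are binary and
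$$\gamma=3/2^{2/3}=1.889\ldots,\qquad 1/\log\gamma=1.088\ldots.$$

In this paper, we encode a formula with $N$ clauses by an edgeless graph with $O(N)$ vertices and $(1+\delta)\log_\gamma N+O(1)$ unit areas, for any fixed $\delta>0$. We then give algorithms for all monotone functions. Together, these yield the following.

- If $\theta^*=1$, then MECAP has no $n^{O(c^k)}$-time algorithm with $c<\gamma$, and the same holds with randomized algorithms on both sides. It does have a randomized algorithm running in $n^{O(k^2\gamma^k)}$ time, up to a polynomial factor.
- MECAP is polynomially solvable for $k\le(1-\varepsilon)\log\log n$. If $\theta^*=1$, it is not polynomially solvable for $k\le1.09\log\log n$.
- MECAP with $k\le\lambda\log\log n$ is polynomially solvable for every constant $\lambda$ if and only if $\theta^*=0$.

On an edgeless graph with unit requirements, NAECAP amounts to computing the polychromatic number [5] of the hypergraph of areas. Our bounds therefore also apply to that problem, with $k$ the number of hyperedges.

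The closest lower bounds we know are those of Cygan, Pilipczuk and Pilipczuk [9] and Foucaud et al. [12] for other problems. They also compress a formula into a logarithmic parameter, but they lose a constant factor in the second exponent. To obtain the exact constant, we combine Beneš routing [3] with the set systems of Coppersmith and Winograd [8]. The number $\gamma$ is known in the latter context as the capacity of uniquely solvable puzzles [7].

Section 2 fixes notation. Section 3 proves the lower bound and states the upper bounds. Section 4 presents a formula for the optimal value and an algorithm based on it, and Section 5 supplies their proofs. Section 6 notes what remains open.

## 2 Problem Definition

Let $G=(V,E)$ be an undirected multigraph with $n\ge2$ vertices and $m$ pairs of adjacent vertices. We write $d_G(X)$ for the number of edges between $X$ and $V-X$, and $G+F$ for the result of adding a multiset $F$ of new edges. A component is identified with its vertex set. We put $[k]=\{1,\dots,k\}$, and $g(X)=\sum_{v\in X}g(v)$ for a function $g$ on elements.

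A function $r:2^V\to Z^+$, where $Z^+$ denotes the nonnegative integers, is *monotone* if $r(X')\ge r(X)$ whenever $\emptyset\ne X'\subseteq X$. The value at $\emptyset$ is never used. The value at $V$ imposes no constraint, so we always take $r(V)=0$. An edge set $F$ is *$r$-feasible* if $d_{G+F}(X)\ge r(X)$ for every nonempty $X\subseteq V$.

**Problem 1** (MECAP)
**Input:** *A multigraph $G=(V,E)$ and a monotone function $r$, given by an oracle that takes time $q$ per call.*
**Output:** *An $r$-feasible edge set of minimum size. This size is denoted by $opt(G,r)$.* □

"Polynomial" means polynomial in $n$, $q$ and the bit length of the numbers involved. The notation $O^*$ suppresses such factors.

**Theorem 2** [16] *If $r$ never takes the value 1, then MECAP can be solved in $O(n^4(m+n\log n+q))$ time.* □

A *unit area* of $r$ is a set $V-M$, where $M\neq\emptyset$ is inclusion-maximal subject to $r(M)=1$. Let $k$ be the number of unit areas. Define $\rho(X)=r(X)$ if $r(X)\ge2$, and $\rho(X)=0$ otherwise. Then $\rho$ is monotone.

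**Lemma 3** *An edge set $F$ is $r$-feasible if and only if it is $\rho$-feasible and every component of $G+F$ meets every unit area.*

**PROOF.** A component that misses a unit area has degree 0 and positive requirement. Conversely, suppose that $r(X)=1$ and $d_{G+F}(X)=0$. Then $X$ misses a unit area and contains a component of $G+F$. □

Consider in particular an edgeless graph with a list of nonempty areas, all of requirement 1. We call this an *elementary instance*. Its unit areas occur in the list, and its optimal value is
$$n-\max\{\,j\mid V\text{ has a partition into } j \text{ sets, each meeting every area}\,\}.\tag{2.1}$$

## 3 Lower Bound on the Running Time

**Theorem 4** *For every fixed $\delta>0$, a 3-CNF formula with $N$ clauses can be transformed in polynomial time into an elementary instance with $n=O(N)$ vertices and at most $(1+\delta)\log_\gamma N+O(1)$ areas. The optimal value of this instance is at most $2n/3$ if and only if the formula is satisfiable.*

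**Corollary 5** *Let $c>1$ and $\lambda>0$ be constants.*

(i) *If elementary instances can be solved in $n^{O(c^k)}$ time, then $\theta^*\le\log c/\log\gamma$.*

(ii) *If elementary instances with at most $\lambda\log\log n$ areas can be solved in polynomial time, then $\theta^*\le1/(\lambda\log\gamma)$.*

*Both statements also hold for bounded-error randomized algorithms, if $\theta^*$ is defined by such algorithms.*

**PROOF.** (i) On the instances of Theorem 4, the logarithm of the running time is $O(N^{(1+\delta)\log c/\log\gamma}\log N)$. Let $\delta$ tend to 0.

(ii) Add isolated vertices that belong to all areas. Each raises both $n$ and the maximum in (2.1) by exactly one, so the optimal value is unchanged. If there are $\ell$ areas, continue until $n\ge2^{2^{\ell/\lambda}}$. Then $\ell\le\lambda\log\log n$ and $\log n=O(N^{(1+\delta)/(\lambda\log\gamma)})$. Again let $\delta$ tend to 0. □

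The proof of Theorem 4 passes through three-dimensional matching. We give each vertex an address so that the vertices of every triple have almost equal addresses. Most of the areas test equality of addresses, at the optimal rate. A few further areas reject the false triples that pass this test.

### 3.1 Triple systems with addresses

A *system* consists of a vertex set, divided into classes $V_1,V_2,V_3$, and a family of *triples*. Each triple has one vertex in every class, and each vertex lies in at most three triples. A *perfect matching* is a partition of the vertex set into triples. The next lemma uses standard gadgets [14,18]. We include the proof because we need the linear size bound.

**Lemma 6** *From a 3-CNF formula with $N$ clauses, we can construct in polynomial time a system with $O(N)$ vertices that has a perfect matching if and only if the formula is satisfiable.*

**PROOF.** For a variable with $d$ occurrences, take vertices $x_i,\bar x_i\in V_1$, $y_i\in V_2$ and $z_i\in V_3$, with indices modulo $d$. Add the triples $\{x_i,y_i,z_i\}$ and $\{\bar x_i,y_{i+1},z_i\}$. Disjoint triples covering all $y_i,z_i$ use either all $x_i$ or all $\bar x_i$. The latter choice stands for "true".

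For each clause, take vertices $y\in V_2$ and $z\in V_3$. If the clause contains the $i$th occurrence of a variable, add $\{x_i,y,z\}$ or $\{\bar x_i,y,z\}$ according as that occurrence is positive or negative. Then $V_2\cup V_3$ can be covered by disjoint triples if and only if the formula is satisfiable.

Now take three copies of this construction with cyclically shifted classes. For each $x_i$ and each $\bar x_i$, add the triple formed by its three copies. A cover as above, repeated in all copies, extends by the new triples to a perfect matching. Conversely, a perfect matching gives such a cover in the first copy. □

**Lemma 7** *Fix $t\ge1$. Let $\mathcal H_0$ be a system with at most $s^t$ vertices and at most $s^t$ triples. In time polynomial in $s^t$, we can construct a system $\mathcal H$ and an address $ad(v)\in[s]^t$ for each of its vertices, such that:*

(a) *$\mathcal H$ has a perfect matching if and only if $\mathcal H_0$ has one;*

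(b) *at most $18t$ vertices have the same address;*

(c) *the three addresses in any triple agree in all but at most one coordinate.*

**PROOF.** We use the following fact [3]: every permutation $\pi$ of $[s]^t$ is a product of $L=2t-1$ permutations, each of which changes at most one coordinate of any point.

This is trivial for $t=1$. For $t>1$, form a bipartite multigraph on two copies of $[s]^{t-1}$. For each $x\in[s]^t$ it has an edge joining $x$ to $\pi(x)$, both with their first coordinate deleted. This graph is $s$-regular, so by König's theorem it has a proper edge-coloring with colors $[s]$. First replace the first coordinate of each $x$ by the color of its edge. Each color class is a permutation of $[s]^{t-1}$, and we realize these simultaneously by induction. Finally, replace the first coordinate by that of $\pi(x)$. All these steps are permutations and can be computed in polynomial time.

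Give distinct addresses to the vertices of $\mathcal H_0$, and distinct addresses to its triples. By König's theorem, the incidences $(e,v)$ with $v\in e$ split into three matchings. For each matching, extend the map $ad(e)\mapsto ad(v)$ to a permutation and apply the fact above. Each incidence thus obtains a sequence
$$ad(e)=\alpha_0,\alpha_1,\dots,\alpha_L=ad(v),$$
in which consecutive terms differ in at most one coordinate. For each $i$, a given address occurs as $\alpha_i$ for at most three incidences.

For each incidence $(e,v)$, create vertices $v_0,\dots,v_{L-1}$ in the class of $v$, and put $v_L=v$. For each $i\in[L]$, create vertices $p_i,p_i'$ in the other two classes, and add the *left* triple $\{v_{i-1},p_i,p_i'\}$ and the *right* triple $\{v_i,p_i,p_i'\}$. Give $v_{i-1},p_i,p_i'$ the address $\alpha_{i-1}$. Finally, replace each old triple $e$ by the triple $e'$ formed by the vertices $v_0$ of its three incidences.

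The result is a system satisfying (c). An address is used at most $1+9L\le18t$ times, which gives (b).

A perfect matching contains exactly one of the two triples through each $p_i$. If it contains $e'$, then induction on $i$ shows that it contains all right triples of $(e,v)$, and the last of these covers $v$. Otherwise it contains all left triples of $(e,v)$, and these do not cover $v$. Conversely, either choice covers every new vertex of the incidence exactly once. This proves (a). □

### 3.2 Encoding a system by areas

A *diagonal family* of size $s$ on $[\kappa]$ consists of sets $A_1^x,A_2^x,A_3^x\subseteq[\kappa]$, $x\in[s]$, such that
$$A_1^x\cup A_2^y\cup A_3^z=[\kappa]\quad\text{if and only if}\quad x=y=z.\tag{3.1}$$
The following lemma and its hashing proof are due to Coppersmith and Winograd [8]; see also [7].

**Lemma 8** *For every $c$ with $1<c<\gamma$, there are integers $\kappa_0\ge1$ and $s_0\ge c^{\kappa_0}$ with the following property. For every $b\ge1$, a diagonal family of size $s_0^b$ on $[b\kappa_0]$ can be constructed in time polynomial in its size.*

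**PROOF.** It suffices to prove existence for $b=1$, since products of diagonal families on disjoint ground sets are diagonal.

Let $\kappa=3h$ and $R=\binom{2h}{h}$. Consider the $\binom{3h}{h}R$ ordered partitions $(A_1,A_2,A_3)$ of $[\kappa]$ into sets of size $h$. Choose a prime $P$ with $6R\le P\le12R$. By Behrend's theorem [2], there is a set $B\subseteq Z_P$ of size $P^{1-o(1)}$ in which $x+y=2z$ implies $x=y=z$. Choose $u_1,u_2,w(1),\dots,w(\kappa)\in Z_P$ independently and uniformly, and define
$$g_1(A)=u_1+w(A),\qquad g_2(A)=u_2+w(A),\qquad g_3(A)=\frac{u_1+u_2+w([\kappa]-A)}2 .$$

We *keep* a partition if $g_i(A_i)\in B$ for $i=1,2,3$. Since $g_1(A_1)+g_2(A_2)=2g_3(A_3)$, this happens exactly when the three values are the same element of $B$. Its probability is $|B|/P^2$, and conditioned on it, $w$ is still uniform.

At most $3R$ other partitions $(A_1',A_2',A_3')$ agree with a given partition in some position. Each has $A_i'\ne A_i$ for some $i\in\{1,2\}$. If both partitions are kept, then $w(A_i')=w(A_i)$, which has conditional probability $1/P$. Hence, with conditional probability at least $1/2$, a kept partition is *isolated*, that is, it agrees in no position with another kept partition. The expected number of isolated partitions is therefore at least
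$$\binom{3h}{h}\frac{R|B|}{2P^2}\ \ge\ \binom{3h}{h}\frac{|B|}{24P}\ =\ \gamma^{\kappa-o(\kappa)},$$
which exceeds $c^\kappa$ for large $h$.

The isolated partitions form a diagonal family. Indeed, if $A_1^x\cup A_2^y\cup A_3^z=[\kappa]$, then these three sets form a partition, and this partition is kept. By isolation it equals each of the partitions $x$, $y$ and $z$. □

The second half of the next proof is a local version of Alon's observation [1] that the non-edges of a graph of bounded degree can be covered by logarithmically many independent sets.

**Lemma 9** *There is an absolute constant $K$ with the following property. Fix $t\ge1$, let $s\ge2$, and suppose we are given a diagonal family of size $s$ on $[\kappa]$ and a system $\mathcal H$ with addresses satisfying Lemma 7(b) and (c). Then we can construct in polynomial time at most $t\kappa+K\log(ts)$ areas, among them $V_1,V_2,V_3$, such that a set of three vertices meets all areas if and only if it is a triple of $\mathcal H$.*

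**PROOF.** For a vertex $v$, let $J(v)$ be the set of coordinates in which the addresses of some triple containing $v$ are not all equal. Then $|J(v)|\le3$. Besides $V_1,V_2,V_3$, take for each $j\in[t]$ and $x\in[\kappa]$ the area
$$W_{j,x}=\bigcup_{i=1}^3\{v\in V_i\mid j\in J(v)\text{ or }x\in A_i^{ad(v)_j}\}.$$
Call a set $\{v_1,v_2,v_3\}$ with $v_i\in V_i$ a *candidate* if it meets every $W_{j,x}$. By (3.1), this holds exactly when its addresses agree outside $J(v_1)\cup J(v_2)\cup J(v_3)$. Thus every triple is a candidate, and the addresses of a candidate differ in at most nine coordinates.

It remains to reject the candidates that are not triples. Greedily find a vertex coloring $\varphi$ in which distinct vertices receive distinct colors whenever their addresses differ in at most eleven coordinates. By (b), $M=18t(ts)^{11}$ colors suffice. By [23], we can construct in time polynomial in $M$ a family of $O(\log M)=O(\log(ts))$ maps $f:[M]\to[21]$ such that every set of at most 21 colors is mapped injectively by one of them.

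For each such $f$ and each $\beta\in[21]^3$, put
$$I=\bigcup_{i=1}^3\{v\in V_i\mid f(\varphi(v))=\beta_i\}.$$
Let the area $W_{f,\beta}$ consist of the vertices outside $I$ and the vertices of all triples contained in $I$. Every triple meets $W_{f,\beta}$, and the total number of areas is as claimed.

Let $\{v_1,v_2,v_3\}$ be a candidate that is not a triple, and let $Q$ be its union with all triples that meet it. Then $|Q|\le21$, and any two addresses in $Q$ differ in at most eleven coordinates. Choose $f$ such that $f\circ\varphi$ is injective on $Q$, and set $\beta_i=f(\varphi(v_i))$. Then $I\cap Q=\{v_1,v_2,v_3\}$. A triple contained in $I$ and containing some $v_i$ would lie in $I\cap Q$, and so would equal the candidate. Hence there is no such triple, and the candidate misses $W_{f,\beta}$. □

**PROOF of Theorem 4.** Choose constants $c\in(1,\gamma)$ and $t$ such that
$$\frac1{\log c}+\frac Kt\le\frac{1+\delta}{\log\gamma}.$$
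Take $s_0,\kappa_0$ from Lemma 8 and the system $\mathcal H_0$ from Lemma 6. Let $b\ge1$ be smallest such that $s=s_0^b$ satisfies the assumption of Lemma 7. Then $s^t=O(N)$ and $\kappa=b\kappa_0\le\log s/\log c$.

Lemmas 7 and 9 give $n\le18ts^t=O(N)$ vertices. The areas are nonempty because they meet the triples, and their number is at most
$$t\kappa+K\log(ts)\le\Big(\frac1{\log c}+\frac Kt\Big)\log(s^t)+K\log t\le(1+\delta)\log_\gamma N+O(1).$$

By (2.1), the optimal value is at most $2n/3$ exactly when the vertices can be partitioned into at least $n/3$ sets that meet all areas. Since $V_1,V_2,V_3$ are disjoint areas, all sets of such a partition have exactly three vertices. By Lemma 9, these partitions are the perfect matchings of $\mathcal H$. By Lemmas 6 and 7, one exists if and only if the formula is satisfiable. □

In the rest of the paper we show that Corollary 5 leaves little room for improvement, even when arbitrary graphs and higher requirements are allowed.

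**Theorem 10** *Let $r$ be a monotone function with $k$ unit areas, which need not be known in advance.*

(i) *MECAP can be solved deterministically in $O^*(2^{O(k^22^k)})$ time.*

(ii) *A randomized algorithm finds in $O^*(n^{O(k^2\gamma^k)})$ time an $r$-feasible set that is optimal with probability at least $2/3$.*

(iii) *If $\theta^*=0$, then for every constant $\lambda$, MECAP with $k\le\lambda\log\log n$ can be solved in polynomial time.*

**Corollary 11** *Let $\lambda^*$ be the supremum of all $\lambda$ such that MECAP with $k\le\lambda\log\log n$ is polynomially solvable. If $\theta^*=0$, then $\lambda^*=\infty$. Otherwise $1\le\lambda^*\le1/(\theta^*\log\gamma)$. In particular, $\theta^*=1$ implies $1\le\lambda^*<1.09$.*

**PROOF.** If $k\le(1-\varepsilon)\log\log n$, then $k^22^k=O(\log n)$. Now apply Theorem 10(i), Theorem 10(iii) and Corollary 5(ii). □

## 4 Partitions of Components and Algorithm

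### 4.1 Reduced instances

In view of Lemma 3, we consider *listed instances* $(G,\rho,W_1,\dots,W_k)$. Here $\rho$ is monotone and never takes the value 1, $\rho(V)=0$, and the areas $W_i$ are explicitly given nonempty sets. An edge set $F$ is *feasible* if it is $\rho$-feasible and every component of $G+F$ meets every $W_i$.

The *demand* $a(C)$ of a component $C$ of $G$ is the minimum of $g(C)$ over all $g:C\to Z^+$ such that
$$d_G(X)+g(X)\ge\rho(X)\quad\text{for all }\emptyset\ne X\subseteq C.\tag{4.1}$$
The degrees of a $\rho$-feasible set $F$ satisfy (4.1), so $F$ has at least $a(C)$ edge ends in $C$.

A minimizer $g_C$ can be found in polynomial time. A nonempty set $X\ne V$ is *extreme* if all its nonempty proper subsets have larger degree. The extreme sets form a laminar family that can be computed in polynomial time [22]. Every nonempty $X\neq V$ contains an extreme set of no larger degree, so by monotonicity it suffices to enforce (4.1) on extreme sets. We process them from smaller to larger and add any shortfall at an arbitrary vertex of the current set. By induction, the total placed in a set when it has been processed is the least possible.

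Call $C$ *free* if $a(C)=0$. If $X$ meets a free component $C$, then
$$d_G(X)\ge d_G(X\cap C)\ge\rho(X\cap C)\ge\rho(X).\tag{4.2}$$
A listed instance is *reduced* if it has no free component.

**Lemma 12** *A listed instance can be solved, with polynomial additional work, by solving at most two reduced instances. Each of them has $k$ areas, at most $2n$ vertices and at most $n$ components.*

**PROOF.** Call a component *complete* if it is free and meets every area. Let $U_0$ be the union of the other components. If $U_0=\emptyset$, then $F=\emptyset$ is optimal. Otherwise fix a complete component $C_0$, or put $C_0=\emptyset$ if there is none. Of the sets $U\in\{U_0,U_0\cup C_0\}$, retain those that meet every area and satisfy $\rho(U)=0$.

For a retained $U$, define an instance $I(U)$ as follows. In the subgraph induced by $U$, replace each free component $C$ by a single edge $(x_C,y_C)$, whose ends belong to exactly the areas that $C$ meets. Let $\rho'(X)=\rho(X)$ if $X$ contains no new vertex, let $\rho'(\{x_C\})=2$, and let $\rho'(X)=0$ in all other cases. Then $\rho'$ is monotone and vanishes on the whole vertex set. Each new component has demand 1, so $I(U)$ is reduced.

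Given a feasible set for $I(U)$, replace $x_C$ and $y_C$ by one vertex of $C$ and discard loops. Sets meeting a free component satisfy their requirement by (4.2), and all other sets have the same degree as in the solution of $I(U)$. Every component meets every area. We thus obtain a feasible set of no larger size for the original instance.

Conversely, let $F$ be feasible for the original instance. Move all its edge ends in complete components to one vertex of $C_0$. Then delete every edge of $F$ with both ends in the same free component. The new set $F$ is $\rho$-feasible by (4.2), since sets avoiding the free components keep their degrees. Each new component of $G+F$ is an old one or contains a complete component, so $F$ is feasible.

Every component of $G$ inside $U_0$ is incident with $F$, since it has positive demand or misses an area. Hence the union $U$ of the components of $G$ incident with $F$ is $U_0$ or $U_0\cup C_0$. It is a union of components of $G+F$, and is therefore retained. Moving the edge ends in each free component $C$ to $x_C$ gives a feasible set for $I(U)$. □

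### 4.2 The optimal value

Consider a reduced instance, and let $\omega$ be the number of components of $G$. For each component $C$, put
$$T(C)=\{i\in[k]\mid C\cap W_i\ne\emptyset\},\qquad\sigma(C)=a(C)-2\ge-1.$$
For a family $\mathcal K$ of components, let $T(\mathcal K)$ be the union of the sets $T(C)$, and let $\sigma(\mathcal K)$ be the sum of the numbers $\sigma(C)$.

**Definition 13** *A family $\mathcal K$ of components is* good *if $T(\mathcal K)=[k]$ and $\sigma(\mathcal K)\le-2$. A* good partition *is a partition of all components of $G$ into good families. Let $\nu$ be the largest number of families in a good partition, with $\nu=-\infty$ if there is none.* □

**Theorem 14** *The optimal value of a reduced instance is*
$$\min\big\{\max\{opt(G,\rho),\,\omega-1\},\ \omega-\nu\big\}.\tag{4.3}$$
*A feasible set of size $\max\{opt(G,\rho),\omega-1\}$ can be found in polynomial time. So can a feasible set of size $\omega-j$, given a good partition into $j$ families.*

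**Theorem 15** *For a reduced instance with $k\ge1$ areas and at most $n$ components, a largest good partition can be found, or its absence reported, within each of the three bounds of Theorem 10, the third under the assumptions made there. The randomized method outputs only good partitions.*

Both theorems are proved in Section 5. They lead to the following algorithm, which discovers a unit area only when the current solution violates it.

**Algorithm U-AUG**

**Input:** A multigraph $G$ and a monotone function $r$.

**Output:** An $r$-feasible set of size $opt(G,r)$.

**Step 1:** Define $\rho$ from $r$ as in Section 2, and let $\mathcal W$ be the empty list.

**Step 2:** Find an optimal solution $F$ of the listed instance $(G,\rho,\mathcal W)$. Use Theorem 2 if $\mathcal W$ is empty, and Lemma 12 with Theorems 14 and 15 otherwise.

**Step 3:** If every component $U$ of $G+F$ has $r(U)=0$, output $F$. Otherwise choose a component $U$ with $r(U)>0$, and extend it vertex by vertex to a maximal set $M$ with $r(M)>0$. Append $V-M$ to $\mathcal W$ and return to Step 2. □

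## 5 Correctness of algorithm U-AUG

We first derive Theorem 10 from Theorems 14 and 15.

**PROOF of Theorem 10.** The component $U$ chosen in Step 3 has $r(U)=1$, because $F$ is $\rho$-feasible. Hence $r(M)=1$, and $V-M$ is a unit area. It misses $U$, so it is not yet in $\mathcal W$. Thus Step 2 is executed at most $k+1$ times, with at most $k$ areas each time.

By Lemma 3, each listed instance is a relaxation of the given one, so $|F|\le opt(G,r)$. At termination, every nonempty set of degree 0 in $G+F$ contains a component and so has requirement 0. Together with $\rho$-feasibility, this shows that $F$ is $r$-feasible.

In the randomized version, we repeat the $i$th execution of Step 2 and keep the best solution, so that it fails to be optimal with probability at most $2^{-i}/3$. Feasibility and the bound on the number of executions do not depend on the random choices. □

### 5.1 Proof of Theorem 14

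The next two lemmas both rely on the fact that a positive value of $\rho$ is at least 2.

**Lemma 16** *Suppose that $F$ becomes a forest when the components of $G$ are contracted, and that the degree function $g$ of $F$ satisfies (4.1) on every component. Then $F$ is $\rho$-feasible.*

**PROOF.** Let $X$ satisfy $\rho(X)\ge2$ and meet exactly $h\geq1$ components of $G$. For each of them, $d_G(X\cap C)+g(X\cap C)\ge\rho(X\cap C)\ge\rho(X)$. At most $h-1$ edges of $F$ have both ends in $X$. Therefore $d_{G+F}(X)\ge h\rho(X)-2(h-1)\ge\rho(X)$. □

**Lemma 17** *In a reduced instance, let $F$ be $\rho$-feasible. Suppose that $G+F$ is disconnected and that some edge of $F$ is not a bridge of $G+F$. Then we can find a $\rho$-feasible set $F'$ with $|F'|=|F|$, such that the components of $G+F'$ arise from those of $G+F$ by merging two of them.*

**PROOF.** Let $(u,v)\in F$ be a non-bridge, lying in a component $U$ of $G+F$. Let $U'$ be another component. Since the instance is reduced, $U'$ contains an edge $(u',v')\in F$. Replace these two edges by $(u,u')$ and $(v,v')$. As $U$ stays connected without $(u,v)$, the set $U\cup U'$ becomes a component.

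Let $\rho(X)\ge2$. If $X$ misses $U$ or $U'$, its degree does not decrease. Otherwise
$$d_{G+F'}(X)\ge d_{G+F}(X\cap U)+d_{G+F}(X\cap U')-2\ge2\rho(X)-2\ge\rho(X).\qquad□$$

**PROOF of Theorem 14.** Note that if all edges of $F$ are bridges of $G+F$, then $G+F$ has $\omega-|F|$ components.

Find a minimum $\rho$-feasible set $F$ by Theorem 2, and add arbitrary edges until $|F|\ge\omega-1$. As long as $G+F$ is disconnected, some edge of $F$ is not a bridge, and we apply Lemma 17. We end with a connected graph, and hence with a feasible set of size $\max\{opt(G,\rho),\omega-1\}$.

Next, let $\mathcal K$ be a family with $h$ members in a good partition. Then $h\ge2$, every demand is positive, and $\sum_{C\in\mathcal K}a(C)\le2h-2$. Increase the functions $g_C$, $C\in\mathcal K$, until their total is $2h-2$. Any $h$ positive integers with sum $2h-2$ are the degrees of a tree, so there is a tree on $\mathcal K$ with degrees $g_C(C)$. Realize it by edges having $g_C(v)$ ends at each vertex $v\in C$. Doing this for all $j$ families gives $\omega-j$ edges, which form a feasible set by Lemma 16.

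For the reverse inequality, choose an optimal $F$ for which $G+F$ has the fewest components. If $G+F$ is connected, then $|F|\ge\max\{opt(G,\rho),\omega-1\}$. Otherwise every edge of $F$ is a bridge by Lemma 17, since merging components preserves the conditions on areas. A component of $G+F$ made of $h$ components of $G$ then contains exactly $h-1$ edges of $F$. The demands of these $h$ components sum to at most $2h-2$, so they form a good family. We obtain a good partition into $\omega-|F|$ families, whence $|F|\ge\omega-\nu$. □

### 5.2 Proof of Theorem 15

Good families can be large, so we first replace them by families of bounded size. A *core* is a family $\mathcal K$ of components with $2\le|\mathcal K|\le2k$ and $T(\mathcal K)=[k]$. The *price* of a family $\mathcal K$ is $\max\{2,-\sigma(\mathcal K)\}$. Put $S=-\sum_C\sigma(C)$, summing over all components, and note that $S\le n$. If $S<2$, there is no good partition, so we assume $S\ge2$.

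**Lemma 18** *For $j\ge1$, a good partition into $j$ families exists if and only if there are $j$ disjoint cores of total price at most $S$. The partition can be obtained from the cores in polynomial time.*

**PROOF.** Let $\mathcal K$ be good. Choose $\mathcal K'\subseteq\mathcal K$ with $2\le|\mathcal K'|\le k+1$ and $T(\mathcal K')=[k]$. Then $\sigma(\mathcal K')\ge-k-1$. While $\sigma(\mathcal K')<-2$ and $\mathcal K-\mathcal K'$ has a member with positive $\sigma$, add this member to $\mathcal K'$. There are at most $k-1$ additions, so the result is a core. It satisfies $\sigma(\mathcal K')\ge-2$ or $\sigma(\mathcal K')\ge\sigma(\mathcal K)$, and in both cases its price is at most $-\sigma(\mathcal K)$. Summing over a good partition gives total price at most $S$.

Conversely, let $\mathcal K_1,\dots,\mathcal K_j$ be such cores. Add to $\mathcal K_1$ all unused components with $\sigma\ge0$. This does not increase its price. The components still unused have $\sigma=-1$, and their number is
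$$S+\sum_i\sigma(\mathcal K_i)\ \ge\ \sum_i\max\{\sigma(\mathcal K_i)+2,\,0\}.$$
Give $\max\{\sigma(\mathcal K_i)+2,0\}$ of them to each $\mathcal K_i$, and distribute the rest arbitrarily. All families are now good. □

Put $\bar\sigma(C)=\min\{\sigma(C),2k\}$. Replacing $\sigma$ by $\bar\sigma$ does not change the price of a core, because a core with a member of value at least $2k$ has price 2 either way. We try every $j\le n$, and search for the cores in one of three ways.

**(i) The deterministic bound.** The *type* of $C$ is the pair $(T(C),\bar\sigma(C))$. There are at most $(2k+2)2^k$ types. Introduce a nonnegative integer variable for each of the $2^{O(k^2)}$ multisets of types that describe a core. We require that no type is used more often than it occurs, that the total price is at most $S$, and that the variables sum to $j$. With slack variables, this is a system
$$Ax=b,\qquad x\ge0\text{ integral},\tag{5.1}$$
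with $\mu=O(k2^k)$ rows, entries of $A$ between 0 and $2k$, and entries of $b$ between 0 and $n$.

Eisenbrand and Weismantel [11, Theorem 2] solve such a system, with $\ell$ columns and matrix entries of absolute value at most $\Delta$, in time $O(\mu\Delta)^\mu\,\|b\|_1\,\ell$. Here this is $2^{O(k^22^k)}n$.

**(ii) The randomized bound.** In a core, assign each index $i\in[k]$ to one member that meets $W_i$. At most two members receive more than $k/3$ indices. We handle two members by a matching, and only count the others.

A *token* is a pair $(Y,z)$ with $Y\subseteq[k]$, $|Y|\le k/3$ and $z\in\{-1,\dots,2k\}$. The entropy bound $\sum_{i\le k/3}\binom ki\le\gamma^k$ shows that the number $D$ of tokens is at most $(2k+2)\gamma^k$. A component $C$ *can supply* the token $(Y,z)$ if $Y\subseteq T(C)$ and $z=\bar\sigma(C)$.

Form a multigraph $\Gamma$ with two nodes $C,C^*$ for every component $C$, and with the following edges.

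1. Let $C\ne C'$, and let $(Y_1,z_1),\dots,(Y_h,z_h)$ be a multiset of $0\le h\le2k-2$ tokens with $T(C)\cup T(C')\cup\bigcup_iY_i=[k]$. There is an edge $(C,C')$ that *consumes* these tokens. Its price is $\max\{2,-\bar\sigma(C)-\bar\sigma(C')-\sum_iz_i\}$.
2. For each token that $C$ can supply, there is an edge $(C,C^*)$ that *supplies* it.
3. There are *plain* edges $(C,C^*)$ for all $C$, and $(C^*,C'^*)$ for all $C\ne C'$.

**Claim 19** *There are $j$ disjoint cores of total price $p$ if and only if $\Gamma$ has a perfect matching that contains exactly $j$ edges of the first kind, of total price $p$, and supplies each token exactly as often as it consumes it.*

**PROOF.** Given the cores, assign indices as above. In each core choose two *leaders*, including all members with more than $k/3$ indices. Every other member $C$ supplies the token formed by its assigned indices and $\bar\sigma(C)$. Match the leaders by the edge consuming these tokens, and match their starred nodes by a plain edge. Match each unused component $C$ to $C^*$ by a plain edge.

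Conversely, distribute the supplying components among the edges of the first kind, according to the tokens consumed. The two ends of such an edge, together with its suppliers, form a core with the same price as the edge. These cores are disjoint. □

For fixed $j\le n$ and $0\le p\le S$, the conditions of the claim are $D+2$ linear equations on the matching, with coefficients of absolute value at most $2k$. A perfect matching has at most $n$ edges, so both sides of each equation lie in $[-2kn,2kn]$. Treating the equations as signed digits in base $4kn+1$, we combine them into one equivalent equation. Adding a common constant to all edge weights, and adjusting the target, makes the weights nonnegative. They are bounded by $(kn)^{O(D)}=n^{O(k^2\gamma^k)}$, and $\Gamma$ has $2^{O(k^2)}n^2$ edges.

If a perfect matching of prescribed weight exists, one can be found with probability at least $1/2$ in time polynomial in the size of the graph and the largest weight [6,21]. Parallel edges can be eliminated beforehand by subdividing each edge twice and putting its weight on an outer piece. Trying all $j$ and $p$, with repetitions, gives the second bound.

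**(iii) The case $\theta^*=0$.** Let $k\le\lambda\log\log n$. We use the pigeonhole argument of Eisenbrand and Shmonin [10]. Take a solution of (5.1) with smallest support. The sum of any subset of its support columns lies between $0$ and $b$. If two distinct subsets had the same sum, we could discard their common columns and shift multiplicity from one subset to the other until a variable vanished. Hence the support has size at most $\mu\log(n+1)$.

Thus, if (5.1) is solvable, it has a solution that can be written down and checked against $b$ in $(\log n)^{O(1)}$ time, where the exponent depends only on $\lambda$. By the Cook–Levin theorem, such a solution can be found bit by bit from polylogarithmically many 3SAT instances, each with $O((\log n)^d)$ clauses for a constant $d=d(\lambda)$. Since $\theta^*=0$, 3SAT can be solved in $2^{O(N^{1/d})}$ time, which is polynomial in $n$ on these instances. This completes the proof of Theorem 15. □

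## 6 Concluding Remarks

We have measured the cost of the value 1 in a monotone requirement function by the number $k$ of unit areas. Assuming $\theta^*=1$ for randomized algorithms, the infimum of all $c$ for which MECAP has a randomized $O^*(n^{O(c^k)})$-time algorithm is exactly $3/2^{2/3}$. Assuming only $\theta^*>0$, the largest order of growth of $k$ that permits polynomial time is $\log\log n$.

The constant in the latter threshold remains open: for $\theta^*=1$ it lies between 1 and $1/\log\gamma=1.088\ldots$. The upper value would be attained by a deterministic algorithm running in $O^*(2^{\gamma^{k+o(k)}})$ time. The general method of Lassota and Ligthart [19] for matchings with additional constraints does not give this bound, because its exponent is quadratic in the number of constraints.
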